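\documentclass[preprint,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theo}{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\rone}{\rhd_1^{\ell ne}}
\newcommand{\rtwo}{\rhd_2^{\ell ne}}
\newcommand{\rc}{\rhd^{\ell c}}
\newcommand{\ent}{\vdash_\Sigma}
\newcommand{\post}[1]{\mbox{\textsf{#1}}}
\newcommand{\yes}{$\surd$}
\newcommand{\no}{$\times$}

\begin{document}

\begin{frontmatter}

\title{One lemma for morphologic:\\ short proofs for revision, fusion and abduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bloch, Lang, Pino P\'erez and Uzc\'ategui use dilations and erosions to define revision operators, merging operators and explanatory relations in finite propositional logic, and they determine which rationality postulates these satisfy. We give short, self-contained proofs of these results. Each operator selects the first non-empty term of an increasing sequence of sets, and a three-line lemma describes this term for the intersection of two sequences. The lemma replaces both the representation theorems and the case analysis of the original proofs. The same sequences give the theorem that unifies abduction and revision. In its first part, entailment must be taken relative to the background theory; we show that this correction is necessary.
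\end{abstract}

\end{frontmatter}

\section{Introduction}

An agent may have to revise its beliefs, reconcile several sources, or explain an observation. Morphologic \cite{BL02,BPU01,BPU04} treats these tasks by enlarging (dilating) or shrinking (eroding) the set of models of a formula. Bloch, Lang, Pino P\'erez and Uzc\'ategui \cite{BLPU} develop it over a finite propositional language, and their central result is that the operators so obtained are rational.\footnote{Numbering and comparisons refer to the 2018 arXiv version of \cite{BLPU}. We have not seen the proofs in the journal version.} The original proof has three parts.
\begin{itemize}
\item \emph{Belief revision} (Proposition~14) is handled through the representation theorem of Katsuno and Mendelzon \cite{KM91}.
\item \emph{Belief merging} (Propositions~15 and~16) is handled through the representation theorem of Konieczny and Pino P\'erez \cite{KP02}.
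\item \emph{Abduction} (Propositions~17 and~18, Table~4) takes most of the work. Thirteen postulates are decided for three relations. One relation is covered by the general theory of \cite{PU99}. The other two need an appendix, which compares the numbers of erosions that several formulas survive, and splits into cases according to whether each sequence of erosions vanishes or reaches a non-empty fixed point.
\end{itemize}
Their Theorem~3 then expresses abduction and revision by one pre-order.

We prove these results without using any earlier theorem. The main simplification is to list the erosions of a formula backwards, \emph{starting from a size that is the same for all formulas}. The last erosion is then the first non-empty term of an increasing sequence, whether or not it is a fixed point. Moreover, conjunction of formulas becomes termwise intersection of sequences. Revising, imposing a constraint and joining two profiles under max merging are also termwise intersections, so one lemma serves throughout. For the postulates that fail, all the counter-examples come from eroding subsets of a path with four vertices.

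The ingredients have precedents. Nested sets of worlds are Grove's systems of spheres \cite{Grove}, and Equation~\ref{eq:arrow} below is Arrow's condition on choice functions \cite{Arrow}. Equation~\ref{eq:sandwich} is a set-theoretic form of two known properties of max merging \cite{KP02}. For last erosions, its left inclusion appears in the appendix of \cite{BLPU}. Aiguier, Atif, Bloch and Pino P\'erez \cite{AABP} extend erosion-based abduction to arbitrary logics, and derive postulates from conditions on well-founded families of sets of models. Their framework is more general in the choice of logic, but its relations are defined by inclusion, unlike the relation $\rone$ below. Our contribution is the reduction of the last-erosion postulates to the merging argument, and the uniform proof that results.

Section~\ref{sec:chains} contains the lemma. Sections~\ref{sec:rev} and~\ref{sec:merge} apply it to revision and merging. Section~\ref{sec:abd}, which can be read directly after Section~\ref{sec:chains}, proves the classification of the explanatory relations (Theorem~\ref{th:table}) and the unified view (Theorem~\ref{th:unified}). The latter requires one correction to the printed statement. The counter-examples are in the appendix.

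\section{From logical morphology to chains}
\label{sec:chains}

\subsection{Dilation and erosion of formulas}

Let $\Omega$ be the set of worlds of a finite propositional language, and let $K=|\Omega|$. We identify a formula with its set of models. Thus $\wedge,\vee,\vdash$ become $\cap,\cup,\subseteq$, and consistent means non-empty.

A structuring element assigns to each world $\omega$ a set $B_\omega\ni\omega$. The standard choice is the Hamming ball of radius~1. Dilation and erosion are given by
\[
\delta(\varphi)=\bigcup_{\omega\in\varphi}B_\omega,
\qquad
\eps(\varphi)=\{\omega\mid B_\omega\subseteq\varphi\}.
\]
Apart from the counter-examples, we use only two evident properties:
\begin{equation}\label{eq:basic}
\eps(\varphi)\subseteq\varphi\subseteq\delta(\varphi),
\qquad
\eps(\varphi\cap\psi)=\eps(\varphi)\cap\eps(\psi).
\end{equation}
So $\eps$ and $\delta$ may be any maps on the subsets of $\Omega$ that satisfy (\ref{eq:basic}). In particular $\delta$ need not be monotone.

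The iterates $\eps^k(\varphi)$ and $\delta^k(\varphi)$ are constant for $k\geq K$. Indeed, each step removes (or adds) a world until a fixed point, possibly empty, is reached.

\subsection{The first non-empty term of a chain}

\begin{defi}
A \emph{chain} $S$ is a sequence $S_0\subseteq S_1\subseteq\cdots$ of subsets of $\Omega$. We write $F(S)$ for its first non-empty term and $n(S)$ for the index of that term. If all terms are empty, we set $F(S)=\emptyset$. Chains are intersected term by term, and a formula is regarded as a constant chain.
\end{defi}

\begin{lemma}\label{lem}
If $F(S)\cap F(T)\neq\emptyset$ and $n(T)\leq n(S)$, then
$F(S\cap T)=F(S)\cap T_{n(S)}$.
\end{lemma}

\begin{proof}
Let $n=n(S)$. For $k<n$, the set $S_k\cap T_k$ is empty because $S_k$ is. The set $S_n\cap T_n$ is non-empty because it contains $F(S)\cap F(T)$.
\end{proof}

The set in the lemma lies between $F(S)\cap F(T)$ and $F(S)$. Exchanging $S$ and $T$ if necessary, we find that whenever $F(S)\cap F(T)\neq\emptyset$,
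\begin{equation}\label{eq:sandwich}
F(S)\cap F(T)\subseteq F(S\cap T)\subseteq F(S)\cup F(T).
\end{equation}
Taking for $T$ a constant chain $\theta$, we find that whenever $F(S)\cap\theta\neq\emptyset$,
\begin{equation}\label{eq:arrow}
F(S\cap\theta)=F(S)\cap\theta.
\end{equation}

Each formula has a chain of dilations and a chain of erosions:
\begin{align*}
D(\varphi)&=(\varphi,\ \delta(\varphi),\ \delta^2(\varphi),\ \dots),\\
E(\varphi)&=(\eps^K(\varphi),\ \dots,\ \eps(\varphi),\ \varphi,\ \varphi,\ \dots).
\end{align*}
Since $K$ does not depend on the formula, (\ref{eq:basic}) gives
\begin{equation}\label{eq:meet}
E(\varphi\cap\psi)=E(\varphi)\cap E(\psi).
\end{equation}

\section{Belief revision}
\label{sec:rev}

In this section and the next, $\mathcal F$ is any set of formulas such that each $\varphi\in\mathcal F$ satisfies $\delta^k(\varphi)=\Omega$ for some $k$. If $\delta$ is exhaustive in the sense of \cite{BLPU}, then $\mathcal F$ may contain all formulas. For the Hamming dilation, it may contain all consistent ones.

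To revise $\varphi$ by $\psi$, one dilates $\varphi$ until it meets $\psi$ and takes the intersection. That is, $\varphi\circ\psi=F(D(\varphi)\cap\psi)$. The postulates of \cite{KM91} are as follows.
\begin{description}
\item[(R1)] $\varphi\circ\psi\subseteq\psi$.
\item[(R2)] If $\varphi\cap\psi\neq\emptyset$, then $\varphi\circ\psi=\varphi\cap\psi$.
\item[(R3)] If $\psi\neq\emptyset$, then $\varphi\circ\psi\neq\emptyset$.
\item[(R4)] Equivalent arguments give equivalent results.
\item[(R5)] $(\varphi\circ\psi)\cap\theta\subseteq\varphi\circ(\psi\cap\theta)$.
\item[(R6)] The converse of (R5) holds if $(\varphi\circ\psi)\cap\theta\neq\emptyset$.
\end{description}

\begin{proposition}\label{prop:rev}
For $\varphi\in\mathcal F$, the operator $\circ$ satisfies (R1)--(R6).
\end{proposition}

\begin{proof}
The chain $D(\varphi)\cap\psi$ lies in $\psi$, starts at $\varphi\cap\psi$, reaches $\psi$, and depends only on sets of models. These four facts give (R1)--(R4). Equation~\ref{eq:arrow} gives (R5) and (R6).
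\end{proof}

\section{Belief merging}
\label{sec:merge}

A profile is a non-empty multiset $\Phi=\{\varphi_1,\dots,\varphi_m\}$ of members of $\mathcal F$, and $\sqcup$ denotes the union of multisets. Define two chains by
\[
S^{\max}_k(\Phi)=\bigcap_i\delta^k(\varphi_i),
\qquad
S^{\rm sum}_k(\Phi)=\bigcup_{k_1+\dots+k_m=k}\ \bigcap_i\delta^{k_i}(\varphi_i).
\]
Under a constraint $\mu$, the two merging operators of \cite{BLPU} are
\[
\Delta^{\max}_\mu(\Phi)=F(S^{\max}(\Phi)\cap\mu),
\qquad
\Delta^{\rm sum}_\mu(\Phi)=F(S^{\rm sum}(\Phi)\cap\mu).
\]
We list the postulates of \cite{KP02}, writing $J=\Delta_\mu(\Phi)\cap\Delta_\mu(\Psi)$.
\begin{description}
\item[(IC0)] $\Delta_\mu(\Phi)\subseteq\mu$.
\item[(IC1)] If $\mu\neq\emptyset$, then $\Delta_\mu(\Phi)\neq\emptyset$.
\item[(IC2)] If $\mu\cap\bigcap\Phi\neq\emptyset$, then $\Delta_\mu(\Phi)=\mu\cap\bigcap\Phi$.
\item[(IC3)] Equivalent arguments give equivalent results.
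\item[(IC4)] If $\varphi\cup\varphi'\subseteq\mu$, then $\Delta_\mu(\{\varphi,\varphi'\})$ meets $\varphi$ iff it meets $\varphi'$.
\item[(IC5)] $J\subseteq\Delta_\mu(\Phi\sqcup\Psi)$.
\item[(IC6)] If $J\neq\emptyset$, then $\Delta_\mu(\Phi\sqcup\Psi)\subseteq J$.
\item[(IC6$'$)] If $J\neq\emptyset$, then $\Delta_\mu(\Phi\sqcup\Psi)\subseteq\Delta_\mu(\Phi)\cup\Delta_\mu(\Psi)$.
\item[(IC7)] $\Delta_\mu(\Phi)\cap\theta\subseteq\Delta_{\mu\cap\theta}(\Phi)$.
\item[(IC8)] If $\Delta_\mu(\Phi)\cap\theta\neq\emptyset$, then $\Delta_{\mu\cap\theta}(\Phi)\subseteq\Delta_\mu(\Phi)$.
\end{description}

\begin{proposition}\label{prop:merge}
Both operators satisfy (IC0)--(IC3), (IC5), (IC6$'$), (IC7) and (IC8), and $\Delta^{\rm sum}$ satisfies (IC6). Each satisfies (IC4) if and only if, for all $\varphi,\varphi'\in\mathcal F$ and all $k$,
\[
\varphi\cap\delta^k(\varphi')\neq\emptyset
\ \Longleftrightarrow\
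\varphi'\cap\delta^k(\varphi)\neq\emptyset. \tag{sym}
\]
\end{proposition}

\begin{proof}
Both chains start at $\bigcap\Phi$ and reach $\Omega$. Hence (IC0)--(IC3), (IC7) and (IC8) follow as in Proposition~\ref{prop:rev}.

For $\Delta^{\max}$, the chain of $\Phi\sqcup\Psi$ is the intersection of the chains of $\Phi$ and $\Psi$. So (IC5) and (IC6$'$) are the two inclusions of (\ref{eq:sandwich}).

For $\Delta^{\rm sum}$, put $d_\Phi(\omega)=\sum_i\min\{k\mid\omega\in\delta^k(\varphi_i)\}$. Then $S_k^{\rm sum}(\Phi)=\{\omega\mid d_\Phi(\omega)\leq k\}$, so the operator selects the minimizers of $d_\Phi$ on $\mu$. If $d_\Phi$ and $d_\Psi$ have a common minimizer, the minimizers of $d_{\Phi\sqcup\Psi}=d_\Phi+d_\Psi$ are exactly the common ones. This gives (IC5), (IC6) and (IC6$'$).

Finally, let $S$ be either chain of $\{\varphi,\varphi'\}$. The two sets in (sym) are $S_k\cap\varphi$ and $S_k\cap\varphi'$, so (sym) implies (IC4). Conversely, (IC4) for $\mu=\varphi\cup\varphi'$ says that the first $S_k$ to meet one of $\varphi,\varphi'$ meets both. As $S$ is increasing, (sym) follows.
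\end{proof}

\section{Abduction}
\label{sec:abd}

Fix a consistent background theory $\Sigma$. We write $\gamma_\Sigma=\Sigma\cap\gamma$, and $\gamma\ent\beta$ for $\gamma_\Sigma\subseteq\beta$. The notation $\alpha\rhd\gamma$ means that $\gamma$ is a preferred explanation of $\alpha$. As in \cite{BLPU,PU99}, explanations must be consistent with $\Sigma$.

\subsection{Three explanatory relations}

The \emph{last erosion} $\eps_\ell(\varphi)$ is the smallest non-empty set among the $\eps^k(\varphi)$. The \emph{last consistent erosion} $\eps_{\ell c}(\Sigma,\alpha)$ is the smallest of the $\eps^k(\Sigma)$ that meets $\alpha$. We take them to be empty when no such set exists. Every $\eps^k(\varphi)$ occurs in $E(\varphi)$, so
\begin{align*}
L(\alpha)&:=\eps_\ell(\alpha_\Sigma)=F(E(\alpha_\Sigma)),\\
G(\alpha)&:=\eps_{\ell c}(\Sigma,\alpha)\cap\alpha=F(E(\Sigma)\cap\alpha).
\end{align*}
Both sets depend only on $\alpha_\Sigma$, are contained in it, and are non-empty when it is.

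\begin{defi}[\cite{BLPU}]\label{def:rel}
The three explanatory relations are
\begin{align*}
\alpha\rone\gamma&\ \Longleftrightarrow\ \emptyset\neq\gamma_\Sigma=L(\alpha),\\
\alpha\rtwo\gamma&\ \Longleftrightarrow\ \emptyset\neq\gamma_\Sigma\subseteq L(\alpha),\\
\alpha\rc\gamma&\ \Longleftrightarrow\ \emptyset\neq\gamma_\Sigma\subseteq G(\alpha).
\end{align*}
\end{defi}

\subsection{Rationality postulates}

Table~\ref{tab:post} states the postulates considered in \cite{BLPU}. They come from \cite{PU99}, except for the weak forms \post{E-W-CM} and \post{E-W-C-Cut}. The first of these goes back to Flach \cite{Flach}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|p{5.9cm}|c|c|c|}\hline
Postulate & Statement & $\rone$ & $\rtwo$ & $\rc$\\ \hline\hline
\post{LLE} & If $\alpha\rhd\gamma$ and $\alpha_\Sigma=\beta_\Sigma$, then $\beta\rhd\gamma$. &\yes&\yes&\yes\\
\post{RLE} & If $\alpha\rhd\gamma$ and $\gamma_\Sigma=\eta_\Sigma$, then $\alpha\rhd\eta$. &\yes&\yes&\yes\\
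\post{E-Con} & $\alpha_\Sigma\neq\emptyset$ iff $\alpha\rhd\gamma$ for some $\gamma$. &\yes&\yes&\yes\\
\post{ROR} & If $\alpha\rhd\gamma$ and $\alpha\rhd\eta$, then $\alpha\rhd(\gamma\cup\eta)$. &\yes&\yes&\yes\\
\post{RS} & If $\alpha\rhd\gamma$ and $\emptyset\neq\eta_\Sigma\subseteq\gamma$, then $\alpha\rhd\eta$. &\no&\yes&\yes\\ \hline
\post{E-CM} & If $\alpha\rhd\gamma$ and $\gamma\ent\beta$, then $(\alpha\cap\beta)\rhd\gamma$. &\no&\no&\yes\\
\post{E-W-CM} & If $\alpha\rhd\gamma$ and $\beta\rhd\gamma$, then $(\alpha\cap\beta)\rhd\gamma$. &\yes&\yes&\yes\\
\post{E-Reflexivity} & If $\alpha\rhd\gamma$, then $\gamma\rhd\gamma$. &\yes&\no&\yes\\ \hline
\post{E-R-Cut} & If $(\alpha\cap\beta)\rhd\gamma$, and $\eta\ent\beta$ for some $\eta$ with $\alpha\rhd\eta$, then $\alpha\rhd\gamma$. &\no&\no&\yes\\
\post{E-C-Cut} & If $(\alpha\cap\beta)\rhd\gamma$, and $\eta\ent\beta$ for all $\eta$ with $\alpha\rhd\eta$, then $\alpha\rhd\gamma$. &\no&\no&\yes\\
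\post{E-W-C-Cut} & If $(\alpha\cap\beta)\rhd\gamma$, and $\beta\rhd\eta$ for all $\eta$ with $\alpha\rhd\eta$, then $\alpha\rhd\gamma$. &\yes&\no&\yes\\ \hline
\post{E-DR} & If $\alpha\rhd\gamma$ and $\beta\rhd\eta$, then $(\alpha\cup\beta)\rhd\gamma$ or $(\alpha\cup\beta)\rhd\eta$. &\no&\no&\yes\\
\post{LOR} & If $\alpha\rhd\gamma$ and $\beta\rhd\gamma$, then $(\alpha\cup\beta)\rhd\gamma$. &\no&\no&\yes\\ \hline
\end{tabular}
\caption{The postulates and their status for the three relations.}
\label{tab:post}
\end{table}

\begin{theo}\label{th:table}
Each entry marked $\surd$ in Table~\ref{tab:post} holds for every consistent $\Sigma$ and every $\eps$ satisfying (\ref{eq:basic}). Each entry marked $\times$ fails for three atoms, $\Sigma=\top$ and the Hamming ball of radius~1.
\end{theo}

\begin{proof}
The positive entries in the first five rows are read off Definition~\ref{def:rel} and the sentence before it.

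\smallskip\noindent\emph{The relations $\rone$ and $\rtwo$.}
By (\ref{eq:sandwich}) and (\ref{eq:meet}), if $L(\alpha)$ meets $L(\beta)$, then
\begin{equation}\label{eq:L}
L(\alpha)\cap L(\beta)\subseteq L(\alpha\cap\beta)\subseteq L(\alpha)\cup L(\beta).
\end{equation}
The left inclusion is \post{E-W-CM} for $\rtwo$.

For $\rone$, the premises of \post{E-W-CM} give $L(\alpha)=L(\beta)\neq\emptyset$. So do those of \post{E-W-C-Cut}: the first implies $\alpha_\Sigma\neq\emptyset$, and we take $\eta=L(\alpha)$ in the second. By (\ref{eq:L}) we then have $L(\alpha\cap\beta)=L(\alpha)$, which proves both postulates.

By definition, every iterated erosion of $L(\alpha)$ is $L(\alpha)$ or empty. Hence $\gamma_\Sigma=L(\alpha)$ implies $L(\gamma)=\gamma_\Sigma$, which gives \post{E-Reflexivity} for $\rone$.

\smallskip\noindent\emph{The relation $\rc$.}
By (\ref{eq:arrow}), if $G(\alpha)$ meets $\beta$, then
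\begin{equation}\label{eq:G}
G(\alpha\cap\beta)=G(\alpha)\cap\beta.
\end{equation}
The inclusion $\supseteq$ gives \post{E-CM}, and the inclusion $\subseteq$ gives \post{E-R-Cut}.

From \post{E-CM} we get \post{E-W-CM}, since $\beta\rc\gamma$ implies $\gamma\ent\beta$. We also get \post{E-Reflexivity} by taking $\beta=\gamma$, since $(\alpha\cap\gamma)_\Sigma=\gamma_\Sigma$. From \post{E-R-Cut} we get the other two cut rules, because by \post{E-Con} the formula $\alpha$ has an explanation whenever $\alpha\cap\beta$ has one.

Under the premises of \post{E-DR}, the set $G(\alpha\cup\beta)$ is non-empty, so it meets $\alpha$, say. Then (\ref{eq:G}) gives $G(\alpha)=G(\alpha\cup\beta)\cap\alpha$, and so $(\alpha\cup\beta)\rc\gamma$. The case $\eta=\gamma$ is \post{LOR}.

\smallskip
The negative entries are checked in the appendix.
\end{proof}

Proposition~17 of \cite{BLPU} calls $\rc$ \emph{E-rational}, which names a combination of the postulates just proved, and \emph{causal}. Causality \cite{PU99} means that a formula $\gamma$ consistent with $\Sigma$ explains $\alpha$ iff $\gamma\ent\beta$ for every common $\Sigma$-consequence $\beta$ of the explanations of $\alpha$. It holds because these $\beta$ are exactly the supersets of $G(\alpha)$.

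The appendix of \cite{BLPU} also finds cases where $\rtwo$ does satisfy \post{E-W-C-Cut}. Lemma~\ref{lem} covers them together. The premises give $\emptyset\neq L(\alpha)\subseteq L(\beta)$. If $\beta_\Sigma$ survives at least as many erosions as $\alpha_\Sigma$, then $n(E(\beta_\Sigma))\leq n(E(\alpha_\Sigma))$, and the lemma yields $L(\alpha\cap\beta)=L(\alpha)$.

\subsection{Abduction and revision from one pre-order}

Join the erosions and dilations of $\Sigma$ into the chain
\[
T=(\eps^K(\Sigma),\ \dots,\ \eps(\Sigma),\ \Sigma,\ \delta(\Sigma),\ \delta^2(\Sigma),\ \dots).
\]
Put $\omega\preceq_f\omega'$ if every term that contains $\omega'$ contains $\omega$. This is the morphological pre-order of \cite{BLPU}, since $T$ differs from their fundamental sequence only by empty and repeated terms. If some term of $T$ meets $\alpha$, define
\[
C(\alpha)=\{\omega\in\alpha\mid\omega\preceq_f\omega'\text{ for all }\omega'\in\alpha\},
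\qquad
\Sigma\circ\alpha=F(D(\Sigma)\cap\alpha).
\]
Otherwise, following \cite{BLPU}, define both to be $\Sigma$. Here the dilations of $\Sigma$ need not reach $\Omega$.

\begin{theo}\label{th:unified}
Let $\Sigma$ and $\alpha$ be consistent, and let $\eps,\delta$ satisfy (\ref{eq:basic}).
\begin{enumerate}
\item If $\Sigma\cap\alpha\neq\emptyset$, then $C(\alpha)=G(\alpha)$. Hence, for $\gamma$ consistent with $\Sigma$, we have $\alpha\rc\gamma$ iff $\gamma\ent C(\alpha)$.
\item If $\Sigma\cap\alpha=\emptyset$, then $C(\alpha)=\Sigma\circ\alpha$.
\end{enumerate}
\end{theo}

\begin{proof}
If no term of $T$ meets $\alpha$, we are in the second case and both sides equal $\Sigma$. Otherwise, a world of $\alpha$ is in $C(\alpha)$ iff it belongs to every term that meets $\alpha$, that is, to the first one. Thus $C(\alpha)=F(T\cap\alpha)$. If $\alpha$ meets $\Sigma$, that term occurs no later than $\Sigma$, and we obtain $F(E(\Sigma)\cap\alpha)$. If not, it occurs after $\Sigma$, and we obtain $F(D(\Sigma)\cap\alpha)$.
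\end{proof}

Theorem~3 of \cite{BLPU} is printed with $\gamma\vdash C(\alpha)$ in the first part, for all consistent $\gamma$. In that form it is false. With a single atom $a$, take $\Sigma=\alpha=a$ and $\gamma=\top$. Then $C(\alpha)=G(\alpha)=a=\gamma_\Sigma$, so $\alpha\rc\gamma$, although $\gamma\nvdash C(\alpha)$.

The exact scope of the printed form follows from $C(\alpha)=G(\alpha)\subseteq\Sigma$. A consistent $\gamma$ entails $C(\alpha)$ iff $\alpha\rc\gamma$ and $\gamma\vdash\Sigma$.

\section{Final remarks}

The last erosion of a conjunction and the max merging of two profiles are the same operation on chains. Under this correspondence, Equation~\ref{eq:L} is the pair (IC5), (IC6$'$), and it accounts for the weak postulates. The relation $\rc$ satisfies more because it intersects one fixed chain with the observation, as revision does. Equation~\ref{eq:G} is accordingly the pair (R5), (R6). The computational results of \cite[Section~3]{BLPU} are independent of these arguments, and we have not treated them.

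\appendix

\section{Counter-examples}

Take three atoms, $\Sigma=\top$ and the Hamming ball of radius~1. For $I\subseteq\{0,1,2,3\}$, let $[I]$ be the set of worlds whose number of true atoms lies in $I$. We write $[02]$ for $[\{0,2\}]$, and so on. Note that $[0]$ is a single world.

Eroding $[I]$ keeps those $i\in I$ whose neighbors on the path $0-1-2-3$ all lie in $I$. So $\eps$ fixes $\Omega$ and maps
\[
[012]\mapsto[01]\mapsto[0]\mapsto\emptyset,\qquad
[013]\mapsto[0],\qquad
[02]\mapsto\emptyset,\qquad
[12]\mapsto\emptyset.
\]
Therefore
\[
L(\Omega)=\Omega,\quad L([012])=L([013])=[0],\quad L([02])=[02],\quad L([12])=[12].
\]
In each item below, these values show that the premises hold, and the last clause shows that the conclusion fails.

\begin{enumerate}
\item \post{RS} for $\rone$. Take $\alpha=\gamma=[02]$ and $\eta=[0]$. Then $\eta\neq L(\alpha)$.

\item \post{E-CM} for $\rone$. Take $\alpha=[012]$, $\beta=[02]$ and $\gamma=[0]$. Then $\gamma\neq L(\alpha\cap\beta)=[02]$.

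\item \post{E-CM} and \post{E-Reflexivity} for $\rtwo$. Take $\alpha=\Omega$ and $\beta=\gamma=[012]$. Then $\gamma\not\subseteq L(\alpha\cap\beta)=L(\gamma)=[0]$.

\item \post{E-R-Cut} and \post{E-C-Cut} for both relations, and \post{E-W-C-Cut} for $\rtwo$. Take $\alpha=[012]$ and $\beta=\gamma=[02]$. We have $\gamma=L(\alpha\cap\beta)$. The only explanation of $\alpha$ is $[0]$, and it is contained in $L(\beta)=\beta$. But $\gamma\not\subseteq L(\alpha)$.

\item \post{LOR} and \post{E-DR} for $\rone$. Take $\alpha=[012]$, $\beta=[013]$ and $\gamma=\eta=[0]$. Then $\gamma\neq L(\alpha\cup\beta)=\Omega$.

\item \post{LOR} and \post{E-DR} for $\rtwo$. Take $\alpha=[02]$, $\beta=[12]$ and $\gamma=\eta=[2]$. Then $\gamma\not\subseteq L(\alpha\cup\beta)=[0]$.
\end{enumerate}
This covers the thirteen negative entries of Table~\ref{tab:post} and completes the proof of Theorem~\ref{th:table}.

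\begin{thebibliography}{11}

\bibitem{AABP}
M.~Aiguier, J.~Atif, I.~Bloch, R.~Pino P\'erez, Explanatory relations in arbitrary logics based on satisfaction systems, cutting and retraction, arXiv:1803.01571, 2018.

\bibitem{Arrow}
K.~J. Arrow, Rational choice functions and orderings, Economica 26 (1959) 121--127.

\bibitem{BL02}
I.~Bloch, J.~Lang, Towards mathematical morpho-logics, in: Technologies for Constructing Intelligent Systems, Springer, 2002, pp.~367--380.

\bibitem{BLPU}
I.~Bloch, J.~Lang, R.~Pino P\'erez, C.~Uzc\'ategui, Morphologic for knowledge dynamics: revision, fusion, abduction, arXiv:1802.05142, 2018. Journal version: Journal of Applied Non-Classical Logics, 2023.

\bibitem{BPU01}
I.~Bloch, R.~Pino P\'erez, C.~Uzc\'ategui, Explanatory relations based on mathematical morphology, in: ECSQARU 2001.

\bibitem{BPU04}
I.~Bloch, R.~Pino P\'erez, C.~Uzc\'ategui, A unified treatment of knowledge dynamics, in: KR 2004.

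\bibitem{Flach}
P.~A. Flach, Rationality postulates for induction, in: TARK 1996.

\bibitem{Grove}
A.~Grove, Two modellings for theory change, Journal of Philosophical Logic 17 (1988) 157--170.

\bibitem{KM91}
H.~Katsuno, A.~O. Mendelzon, Propositional knowledge base revision and minimal change, Artificial Intelligence 52 (1991) 263--294.

\bibitem{KP02}
S.~Konieczny, R.~Pino P\'erez, Merging information under constraints: a logical framework, Journal of Logic and Computation 12 (2002) 773--808.

\bibitem{PU99}
R.~Pino P\'erez, C.~Uzc\'ategui, Jumping to explanations versus jumping to conclusions, Artificial Intelligence 111 (1999) 131--169.

\end{thebibliography}

\end{document}
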